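# Compatibility of Granger causality graphs for subprocesses of a multivariate time series is undecidable

Claude

*Autonomous unpublished manuscript*

SUMMARY

Each subprocess of a multivariate time series has its own graph of linear Granger causality. We prove that no algorithm decides whether given directed graphs on the pairs and triples of a finite set are the graphs of one and the same series. This holds for stationary Gaussian vector autoregressions of unrestricted order, and for every larger class of stationary series with summable autocovariances and positive definite spectral matrix. Triples are essential, since graphs on the pairs alone are always compatible. If contemporaneous uncorrelatedness of pairs is admitted as a premise, it is also undecidable whether given missing edges imply a further one. Hence neither problem has a complete effective system of inference rules. The autoregressive order needed to realise compatible graphs has no computable bound in terms of the dimension.

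*Some key words:* Collapsibility; Granger causality; Graphical model; Hilbert's tenth problem; Marginalisation; Vector autoregression.

## 1 Introduction

A graphical model for a time series describes dependence relative to the components that were recorded. When components are dropped, edges may appear or disappear, so a single series gives rise to a whole family of graphs. The members of this family constrain one another. One needs to know the constraints in order to combine analyses of different subprocesses, or to check that they do not contradict each other.

Fried & Didelez (2003) study such constraints for the partial correlation graphs of Brillinger (1996) and Dahlhaus (2000). They give sufficient conditions for a missing edge to survive marginalisation, and they select a model by re-examining edges within small subprocesses. They also point out that directed graphs arise if only the past of the other components is eliminated. These are the graphs of Granger (1969) causality, developed by Dahlhaus & Eichler (2003) and Eichler (2007, 2012). Their behaviour under marginalisation was examined for three series by Hsiao (1982). Eichler's separation criteria derive noncausality in subprocesses from one graph for the full process, and Mogensen & Hansen (2020) study marginalisation of the related local independence graphs. The general question behind this work is which families of graphs can occur together.

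For a nonsingular Gaussian vector the analogous question is algebraic. The valid rules of conditional independence have no finite characterisation (Sullivant, 2009), but they are decidable, and Boege (2021) shows that the decision problem is equivalent to the existential theory of the real numbers. For discrete variables with unrestricted alphabets the implication problem is undecidable (Li, 2023; Kühne & Yashfe, 2022). These results do not cover Granger causality among scalar stationary Gaussian series.

Here we show that the directed problem is undecidable for such series. We call a stationary series regular if its autocovariances are absolutely summable and its spectral matrix is positive definite at every frequency, as assumed by Fried & Didelez. Among regular series, compatibility of partial correlation graphs can be decided. Compatibility of linear Granger causality graphs cannot, even if only subprocesses with two or three components are considered, and even within the Gaussian autoregressions. The number of components is part of the input, and the autoregressive order is unrestricted. The input contains no coefficients or lags, only arrows and missing arrows.

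The proof is a reduction from Hilbert's tenth problem. We borrow from Boege (2021) the idea of storing projective coordinates in covariances, and from Denef (1978) the idea of obtaining the integers from a twisted elliptic curve. Related algebraic results are those of Pheidas & Zahidi (1999) for polynomial rings in which the variable has no name, and of Moret-Bailly & Shlapentokh (2009) for rings of functions with restricted poles. Two obstacles must be overcome in our setting. Missing arrows alone cannot force even one correlation to vanish, because a white noise with arbitrary covariance matrix has no arrows. Also, statements about arrows give no name to the lag operator, whereas Denef's construction uses the variable of the function field explicitly.

Section 2 fixes the notation and treats the decidable cases. Section 3 derives restrictions on cross-spectra from trivariate graphs. Section 4 turns these into equations between filters, and then into integer arithmetic. The main theorems are in Section 5, and Section 6 discusses their scope.

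## 2 Graphs for Subprocesses

### 2.1 Spectral Notation

Let $W$ be the ring of functions $g(z)=\sum_{h\in\mathbb Z}g_hz^h$ on the unit circle with real, absolutely summable coefficients. We write $g^*(z)=g(1/z)$, which is the complex conjugate of $g$ on the circle. For matrices the star includes transposition. Let $W_+$ and $W_-$ be the subrings with $g_h=0$ for $h<0$ and for $h>0$, respectively. Functions in $W_+$ extend continuously to the closed disc and are holomorphic inside. Let $R_+\subset W_+$ consist of the real rational functions without poles in the closed disc.

We use the following standard facts.

- The intersection $W_+\cap W_-$ consists of the real constants. In particular, a function in $W_+$ that is real on the circle is constant.
- The ring $W_+$ has no zero divisors. By Wiener's lemma, its units are the functions without zeros in the closed disc.
- A nonconstant function in $W_+$ with constant modulus on the circle is a multiple of a finite Blaschke product. It is therefore rational, of some degree $N\ge1$, and all its $N$ zeros lie in the open disc.

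Below, 'constant modulus' always refers to the circle.

Let $X=(X_a)_{a\in V}$ be a weakly stationary series with $k=|V|$ real scalar components of mean zero. Its cross-spectra, up to a factor $2\pi$, are
$$f_{ab}(z)=\sum_h \operatorname{cov}\{X_a(t+h),X_b(t)\}z^h,\qquad z=e^{-i\lambda},$$
so that $f_{ba}=f_{ab}^*$. The series is *regular* if all $f_{ab}\in W$ and the matrix $f$ is positive definite on the circle. Every such matrix belongs to a stationary Gaussian series. By a *Gaussian autoregression* we mean a stable one, of any finite order, with nonsingular error covariance. Such a series is regular.

### 2.2 Partial Correlation Graphs

The partial correlation graph of $X_S$ lacks the edge between $a$ and $b$ exactly when
$$f_{ab}-f_{aC}f_{CC}^{-1}f_{Cb}\equiv0,\qquad C=S\setminus\{a,b\}. \tag{1}$$
This condition can be checked one frequency at a time, which gives a simple benchmark for our main result.

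PROPOSITION 1 (undirected graphs). It is decidable whether given undirected graphs on some subsets of $V$ are the partial correlation graphs of the corresponding subprocesses of a regular series.

*Proof.* Let $M$ be the semialgebraic set of Hermitian positive definite matrices that satisfy (1) for all missing edges. We claim that the graphs are realised if and only if some connected component of $M$ contains a real matrix and, for each present edge, a matrix violating (1).

For necessity, consider the path $\lambda\mapsto f(e^{-i\lambda})$, which is real at $\lambda=0$. For sufficiency, take a closed semialgebraic path in $M$ that starts at the real matrix and visits the others. It has finite length, so it has a Lipschitz parametrisation on $[0,\pi]$. Extend it to $[-\pi,0]$ by complex conjugation. The Fourier coefficients are then real, and they are absolutely summable by Bernstein's theorem.

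The criterion is decidable because connected components of semialgebraic sets can be computed (Basu et al., 2006). □

### 2.3 Granger Causality Graphs

Let $X$ be regular and $S\subseteq V$. There is a unique matrix $\Pi^S$ such that $\Pi^S$ and its inverse have entries in $W_+$, $\Pi^S(0)=I$, and $\Sigma^S=\Pi^Sf_{SS}(\Pi^S)^*$ is constant (Gohberg & Krein, 1960). With $L$ the lag operator, $\Pi^S(L)X_S(t)$ is the error of the best linear predictor of $X_S(t)$ from its past.

The *Granger causality graph* of $X_S$ has an arrow from $a$ to $b\ne a$ if $\Pi^S_{ba}\ne0$. We then write $a\to b\ [S]$, and otherwise $a\nrightarrow b\ [S]$. We write $b\nrightarrow A$ if $b\nrightarrow a\ [A\cup\{b\}]$ for all $a\in A$. Finally, $a\nsim b$ means that $\Sigma^{\{a,b\}}$ is diagonal, that is, the pair is contemporaneously uncorrelated.

Orthogonality of the prediction error to the past shows that row $b$ of $\Pi^S$ is a row $\pi$ over $W_+$ satisfying
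$$\pi(0)=\text{the $b$th unit row},\qquad \pi f_{SS}\text{ has entries in }W_-. \tag{2}$$
It is the only such row. Indeed, if $\delta$ is the difference of two of them, then $\delta f_{SS}\delta^*$ is nonnegative and has mean zero on the circle.

A *family* on $V$ assigns a directed graph to each subset with two or three elements. It is *compatible* in a class of series if some member of the class has exactly these graphs. A *list* is a finite set of statements, each asserting the presence or absence of one arrow in one pair or triple.

As an example, the list $1\nrightarrow3\ [1,2,3]$, $2\nrightarrow3\ [2,3]$, $1\to3\ [1,3]$ cannot hold. Its first two statements say that the best predictor of $X_3$ uses only the past of $X_3$.

The next result is the criterion of Sims (1972).

PROPOSITION 2 (dynamic regression). For $b\notin A$, we have $b\nrightarrow A$ if and only if $f_{bA}f_{AA}^{-1}$ has entries in $W_+$.

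*Proof.* By (2), $b\nrightarrow A$ holds exactly when $\Pi^Af_{Ab}$ has entries in $W_-$, that is, when $f_{bA}(\Pi^A)^*$ has entries in $W_+$. Multiplying on the right by $(\Sigma^A)^{-1}\Pi^A$, which is invertible over $W_+$, gives $f_{bA}f_{AA}^{-1}$. □

Suppose that each component is filtered by a unit of $W_+$, and let $D$ be the diagonal matrix of the filters for $S$. Then $\Pi^S$ becomes $D(0)\Pi^SD^{-1}$ and $\Sigma^S$ becomes $D(0)\Sigma^SD(0)$. All arrows and all relations $a\nsim b$ are unchanged. We may therefore work with *standardised* series, meaning regular series with $f_{aa}=1$ for all $a$. For these, $|f_{ab}|<1$ when $a\ne b$, and
$$b\nrightarrow a\ [a,b]\iff f_{ba}\in W_+,\qquad a\nrightarrow b\ [a,b]\iff f_{ba}\in W_-. \tag{3}$$
Thus a list can say that a cross-spectrum lies in $W_+$, that it is constant, that it lies in $W_+$ and is nonconstant, or that it lies in neither $W_+$ nor $W_-$.

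PROPOSITION 3 (rational spectra). For every regular series with rational spectral matrix there is a Gaussian autoregression with the same Granger causality graphs and the same relations $a\nsim b$. Moreover, arbitrary directed graphs on the pairs alone are realised by a Gaussian autoregression.

*Proof.* The poles of $f^{-1}$ lie off the circle. Hence there is a real polynomial $q$, without zeros in the closed disc, for which $qq^*f^{-1}$ is a matrix of Laurent polynomials. Filter every component by $1/q$. The new inverse spectral matrix is $qq^*f^{-1}$, so by the matrix Fejér–Riesz theorem it is that of a finite-order autoregression.

For the second assertion, put $f_{aa}=1$. Let $f_{ba}$ contain the term $\varepsilon z$ if $a\to b$ is required and the term $\varepsilon/z$ if $b\to a$ is required. This matrix is positive definite for small $\varepsilon$, and (3) applies. □

## 3 Restrictions Implied by Trivariate Graphs

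All series in this section are standardised. We first show that a missing arrow can express a product of cross-spectra.

PROPOSITION 4 (chains). Suppose that $x=f_{ba}$, $y=f_{ca}$ and $w=f_{bc}$ lie in $W_+$.

a) If $a\nrightarrow b\ [a,b,c]$, then there is $\alpha\in W_+$ with $\alpha(0)=1$ and
$$\alpha\,(x-wy)=x(0)-w(0)y. \tag{4}$$

b) If $x(0)=w(0)=0$, then $a\nrightarrow b\ [a,b,c]$ if and only if $x=wy$.

c) If $w(0)=0$ and $w$ has constant modulus, then $a\nrightarrow b\ [a,b,c]$ if and only if $x-wy$ is constant.

*Proof.* By (2), the arrow is missing exactly when there are $\alpha,\beta\in W_+$, with $\alpha(0)=1$ and $\beta(0)=0$, such that
$$\alpha x+\beta y,\qquad \alpha+\beta w^*,\qquad \alpha w+\beta \tag{5}$$
all lie in $W_-$. The first and third expressions also lie in $W_+$, so they then equal $x(0)$ and $w(0)$. Eliminating $\beta$ proves a) and the forward implication in b). Under the assumptions of c) we get $\beta=-\alpha w$. The second expression is then a nonzero constant times $\alpha$, so $\alpha=1$, and (4) gives the forward implication.

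For the converses, write $1-|w|^2=hh^*$ with $h$ a unit of $W_+$, and take $\alpha=h(0)/h$ and $\beta=-\alpha w$. The expressions (5) become $\alpha(x-wy)$, $h(0)h^*$ and $0$. In b) the first vanishes. In c) it is constant, since $h$ can be taken constant. □

The next result overcomes the first obstacle mentioned in the introduction. Feedback between two components can force instantaneous correlations with a third to vanish.

PROPOSITION 5 (feedback). Suppose that $f_{ba}=\rho$ and $f_{bd}=\sigma$ are constant, that $y=f_{ad}$ lies in neither $W_+$ nor $W_-$, and that $b\nrightarrow\{a,d\}$. Then $\rho=\sigma=0$.

*Proof.* Suppose not. Interchanging $a$ and $d$ if necessary, we may assume that $\rho\ne0$ and $|\rho|\ge|\sigma|$. By Proposition 2, the functions
$$g_1=\frac{\rho-\sigma y^*}{1-|y|^2},\qquad g_2=\frac{\sigma-\rho y}{1-|y|^2}$$
lie in $W_+$. On the circle they satisfy $g_1+g_2y^*=\rho$ and $g_1y+g_2=\sigma$. The function $q=\rho g_1+\sigma g_2$ satisfies
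$$q=\sigma^2+\frac{|\rho-\sigma y|^2}{1-|y|^2}=\rho^2+|g_2|^2(1-|y|^2). \tag{6}$$
It is real and lies in $W_+$, so it is a constant, and $q>\sigma^2$.

On the closed disc define
$$\psi=\rho^2-q+|g_2|^2-|\rho-g_1|^2.$$
By (6) and the identity $\rho-g_1=g_2y^*$, this function vanishes on the circle. Since $\rho g_1'+\sigma g_2'=0$, its Laplacian is $4(1-\sigma^2/\rho^2)|g_2'|^2\ge0$. The maximum principle gives $\psi\le0$ throughout the disc.

At a zero of $g_1$ we would have $\sigma g_2=q$, hence $\sigma\ne0$ and $\psi=q^2/\sigma^2-q>0$. Thus $g_1$ has no zero in the closed disc and is a unit. But then $y=(\sigma-g_2)/g_1\in W_+$, a contradiction. □

By adding auxiliary components we can now control a single cross-spectrum.

PROPOSITION 6 (single cross-spectra). Let $x=f_{ba}$. Each of the following properties is implied by a fixed list involving $a$, $b$ and some new components:

(Z) $x=0$;

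(N) $x$ is a nonzero constant;

(M) $x\in W_+$ and $x$ has constant modulus;

(D) $x\in W_+$ and $x(0)=0$.

Conversely, let $x$ be rational and have the property, with $x\in z^2W_+$ in case (D), and let $\eta>0$. Then the cross-spectra involving a new component can be given rational values, of modulus at most $\max(2\eta,\sup|x|/\eta)$, such that the list holds in every standardised series having these values.

*Proof.* We use (3) throughout. Each appeal to an earlier case introduces its own new components. In the converses, cross-spectra that are not mentioned are zero.

(Z) Add $d$. Require that $f_{ba}$ and $f_{bd}$ be constant, that $f_{ad}\notin W_+\cup W_-$, and that $b\nrightarrow\{a,d\}$. Proposition 5 gives $x=0$. Conversely, take $f_{bd}=0$ and $f_{ad}=\eta(z+1/z)$, and apply Proposition 2.

(N) Add $d$. Require that $x$ be constant, that $f_{bd}$ have property (Z), and that $b\to a\ [a,b,d]$. If $x=0$, the last statement contradicts Proposition 2.

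Conversely, take $f_{ad}=\eta(1+z)$. The $d$th unit row satisfies (2), so $b\nrightarrow d\ [a,b,d]$. The coefficient of $a$ in the regression of $b$ on $(a,d)$ is $x/(1-|f_{ad}|^2)$. It is real and nonconstant, so it is not in $W_+$. By Proposition 2, $b\to a\ [a,b,d]$.

(M) Add $d$. Require that $\rho=f_{db}$ have property (N), that $f_{da}$ have property (Z), and that $d\nrightarrow\{a,b\}$. The regression of $d$ on $(b,a)$ has coefficients
$$\rho\,(1,-x)/(1-|x|^2).$$
Both lie in $W_+$ exactly when $x$ has property (M). For the converse take $\rho=\eta$.

(D) Add $c$, and put $y=f_{ca}$ and $w=f_{bc}$. Require that $x,w\in W_+$, that $y$ be nonconstant with property (M), that $a\nrightarrow b\ [a,b,c]$, and that $b\nrightarrow\{a,c\}$. The regression of $b$ on $(a,c)$ has coefficients
$$(x-wy,\ w-xy^*)/(1-|y|^2). \tag{7}$$
Hence $xy^*\in W_+$. Since $yy^*$ is a positive constant, $y$ divides $x$ in $W_+$. Evaluating (4) at a zero of $y$ in the disc gives $x(0)=0$.

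Conversely, take $y=\eta z$ and $w=x/(\eta z)$. Then $w(0)=0$ and $x=wy$, so Proposition 4b) applies, and (7) equals $(0,w)$. □

## 4 Equations between Filters

### 4.1 Representation by Graphs

An *elementary system* is a finite set of conditions on unknown functions in $W_+$, each of one of the following types:

(E1) $x=1$;

(E2) $xy=w$;

(E3) $x-y$ is constant;

(E4) $x$ has constant modulus;

(E5) $x(0)=0$;

(E6) $x(0)=0$ and $x\ne0$.

PROPOSITION 7 (representation). From an elementary system one can compute a list with the following properties.

a) If a regular series satisfies the list, the system has a solution in $W_+$.

b) If the system has a solution in $R_+$, a Gaussian autoregression satisfies the list.

*Proof.* We construct the list and verify a) along the way, for a standardised series.

*Points.* Start with components $1,2,3$, and require $f_{12}$ to have properties (M) and (D). A *point* is a further component $a$ for which we require that $f_{1a},f_{2a}\in W_+$ and that $f_{3a}$ have property (N). Introduce a point $e$ for which $f_{1e}$ and $f_{2e}$ also have property (N). The coordinates of a point $a$ are
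$$a_i=\frac{f_{ia}f_{3e}}{f_{ie}f_{3a}},\qquad i=1,2,3.$$
Thus $a_i\in W_+$ is a nonzero constant times $f_{ia}$. Also $a_3=1$, and $e$ has coordinates $(1,1,1)$.

*Links.* To *link* a point $a$ to another point $a'$ in positions $(i,j)$, add a component $b$. Require that $f_{bi},f_{bj},f_{ba},f_{ba'}$ have property (D), that $f_{bi}$ be nonconstant, and that
$$c\nrightarrow b\ [c,b,l]\qquad(c\in\{a,a'\},\ l\in\{i,j\}).$$
By Proposition 4b), these four statements are equivalent to
$$f_{ba}=f_{bi}f_{ia}=f_{bj}f_{ja},\qquad f_{ba'}=f_{bi}f_{ia'}=f_{bj}f_{ja'}. \tag{8}$$
Hence $f_{bi}(f_{ia}f_{ja'}-f_{ja}f_{ia'})=0$. As $f_{bi}\ne0$, we obtain
$$a_ia'_j=a_ja'_i. \tag{9}$$

*Unknowns.* For each unknown $x$ introduce a point $\langle x\rangle$ and link it to $e$ in positions $(1,2)$. Its coordinates have the form $(x,x,1)$, and this defines the value of $x$. Put $\langle1\rangle=e$. To obtain a new point with coordinates $(x,y,1)$, link it to $\langle x\rangle$ in positions $(1,3)$ and to $\langle y\rangle$ in positions $(2,3)$.

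*Conditions.* For (E1), link $\langle x\rangle$ to $e$ in positions $(1,3)$. For (E2), link a new point $(w,y,1)$ to a new point $(x,1,1)$ in positions $(1,2)$. For (E4) and (E5), impose (M) and (D), respectively, on $f_{1\langle x\rangle}$. For (E6), impose (D) and nonconstancy.

For (E3), introduce an additional unknown $v$ and new points $(x,v,1)$ and $(y,v,1)$. For each of these two points $a$, require $a\nrightarrow1\ [a,1,2]$. By Proposition 4c) this says that $f_{1a}-f_{12}f_{2a}$ is constant. With $\tau=f_{12}f_{2e}/f_{1e}$, both $x-\tau v$ and $y-\tau v$ are therefore constant, and so is $x-y$. This proves a).

*Realisation.* Take a solution in $R_+$, and for each condition (E3) put $v=\{x-x(0)\}/z$. Now substitute $z^2$ for $z$ in all unknowns, including these $v$. Conditions (E1)–(E6) remain true. In each instance of (E3), $x-z^2v$ and $y-z^2v$ are constant. Every unknown that vanishes at $0$ lies in $z^2W_+$.

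Give each point its intended coordinates. With $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(\varepsilon^2,\varepsilon,\varepsilon)$, set
$$f_{12}=\varepsilon z^2,\qquad f_{ia}=\varepsilon_ia_i.$$
Then $f_{1a}-f_{12}f_{2a}$ is constant for the points used in (E3).

In every link above, (9) holds and $a'_j=1$. For the component $b$ of that link set
$$f_{bi}=\frac{\varepsilon^3z^2}{\varepsilon_i},\qquad f_{bj}=\frac{\varepsilon^3z^2a'_i}{\varepsilon_j},\qquad f_{ba}=\varepsilon^3z^2a_i,\qquad f_{ba'}=\varepsilon^3z^2a'_i.$$
These values satisfy (8).

All cross-spectra assigned so far are $O(\varepsilon)$, and those required to have property (D) lie in $z^2W_+$. Assign the auxiliary cross-spectra by Proposition 6, with $\eta=\varepsilon^{1/2}$. Since each auxiliary construction has its own new components, no pair receives two values. Complete the matrix by $f_{ab}=f_{ba}^*$, with ones on the diagonal and zeros in all remaining places.

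The off-diagonal entries are $O(\varepsilon^{1/2})$, uniformly on the circle. For small $\varepsilon$ the matrix is therefore positive definite, and it is the rational spectral matrix of a standardised series. Each statement depends only on the cross-spectra within its pair or triple, so the whole list holds. Proposition 3 gives b). □

### 4.2 Arithmetic

Call a relation on $W_+$ *expressible* if there is an elementary system, in its arguments and some auxiliary unknowns, with two properties. Every solution in $W_+$ satisfies the relation, and every tuple in $R_+$ satisfying the relation extends to a solution in $R_+$. An expressible relation may be used as a condition in further systems.

PROPOSITION 8 (addition and rationality). The relations $x+y=w$, $x\ne0$ and $g\in R_+$ are expressible. So is every polynomial equation with integer coefficients.

*Proof.* Consider the elementary conditions
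$$uv=1,\qquad u-x\text{ and }v-y\text{ constant},\qquad x(0)=y(0)=0,\qquad x\ne0,\qquad uy=x.$$
With $\kappa=u(0)$ they give $x=u-\kappa$ and $y=1/u-1/\kappa$. Hence $uy=-x/\kappa$, and $\kappa=-1$. Conversely, a nonconstant unit $u$ with $u(0)=-1$ satisfies them with $x=u+1$ and $y=1/u+1$. So the property of being such a unit is expressible.

The products of two such units are exactly the units $u$ with $u(0)=1$. To see this, take the factors $\delta z-1$ and $u/(\delta z-1)$, with $\delta\in(0,1)$ chosen so that the second is nonconstant. Adding (E3) and (E5), we can therefore express the relation
$$x(0)=0,\qquad u=1+x,\qquad u\text{ is a unit}. \tag{10}$$

For addition, introduce $s\ne0$ and $v$ with $s(0)=v(0)=0$. Using (10), require
$$(1+sx)v=sy,\qquad(1+sx)(1+v)=1+sw.$$
These equations imply $s(x+y-w)=0$, so $x+y=w$. Conversely, take $s=\delta z$ and $v=sy/(1+sx)$, with $\delta>0$ so small that $1+sx$, $1+v$ and $1+sw$ are units.

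Polynomial equations now follow by naming intermediate results. The relation $x\ne0$ is expressed by applying (E6) to $sx$ for an auxiliary $s$, with witness $s=z$.

For rationality, introduce a nonzero constant $\delta$, an unknown $h$, and unknowns $B,B_1,B_2$ of constant modulus. Require
$$B_1(1+h)=B+\delta g,\qquad B_2(1-h)=B-\delta g,\qquad B_1-B_2\ne0. \tag{11}$$
The functions $B,B_1,B_2$ are rational. Adding the equations gives $(B_1-B_2)h=2B-B_1-B_2$. Thus $h$ is rational, and so is $g$.

Conversely, if $g=0$, take $B=\delta=1$ and $h=1/2$. If $0\ne g\in R_+$, choose a real finite Blaschke product $B$ with $Bg^*\in R_+$. Multiplying $B$ by $z$ if necessary, we may assume $g\ne B^2g^*$. Put $h=\delta Bg^*$, with $\delta>0$ so small that $\sup|h|<1$. The equations in (11) hold with
$$B_1=B\,\frac{1+h^*}{1+h},\qquad B_2=B\,\frac{1-h^*}{1-h}.$$
These functions have modulus one, and they lie in $R_+$ because $Bh^*=\delta g$. They differ because $h\ne h^*$. □

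It remains to single out the integers. We use the lemniscatic sine $\operatorname{sl}$, the inverse near $0$ of $x\mapsto\int_0^x(1-s^4)^{-1/2}ds$. It has the following classical properties (Cox, 2012, Ch. 15).

- It is an odd meromorphic function on $\mathbb C$, with $(\operatorname{sl}')^2=1-\operatorname{sl}^4$ and $\operatorname{sl}u=u+O(u^5)$.
- There is $\varpi>0$ such that $\operatorname{sl}(u+\varpi)=-\operatorname{sl}u$, and the real zeros are the integer multiples of $\varpi$.
- For odd $n$, $\operatorname{sl}(nu)$ is a rational function of $\operatorname{sl}u$ with real coefficients.

The last equation in (12) below is a quartic form of Denef's twisted curve. Here, however, the twisting function $\theta$ is itself unknown and may have any degree. This is the second obstacle mentioned in the introduction. We overcome it by imposing conditions at all the zeros of $\theta$, which is possible because they all lie in the disc.

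PROPOSITION 9 (integers). A real constant $n$ is an odd integer if and only if there are a nonconstant $\theta\in W_+$ of constant modulus and $p,q,s\in R_+$ such that
$$Q=1+\theta q,\qquad P=n\theta Q+\theta^3p,\qquad Y=Q^2+\theta^2s,\qquad Q^4-P^4=(1-\theta^4)Y^2. \tag{12}$$
In that case one may take $\theta=z$. Hence the property of being an odd integer is expressible.

*Proof.* Let $n$ be odd, and let $x$ be the rational function with $\operatorname{sl}(nu)=x(\operatorname{sl}u)$. Put $y=x'/n$. Differentiation gives $1-x^4=(1-z^4)y^2$. Also $x=nz+O(z^5)$ and $y=1+O(z^4)$. Write $x=P/Q$ with real polynomials and $Q(0)=1$. Then $Y=yQ^2$ is a polynomial, and (12) holds with $\theta=z$ and polynomials $p,q,s$.

Conversely, assume (12), and let $N\ge1$ be the degree of $\theta$. The rational functions $x=P/Q$ and $y=Y/Q^2$ satisfy
$$1-x^4=(1-\theta^4)y^2. \tag{13}$$
Every zero of $\theta$ on the Riemann sphere lies in the open disc. At each such zero, $p,q,s$ are holomorphic and $Q=1$, so
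$$x=n\theta+O(\theta^3),\qquad y=1+O(\theta^2). \tag{14}$$

We first show that the rational function $r=dx/(y\,d\theta)$ equals $n$. If $x$ is constant, (14) gives $x=0$ and $n=0$, so this is true. Suppose that $x$ is nonconstant.

For a nonconstant rational function $g$ with local multiplicity $m$ at a point of the sphere, put
$$\nu(g)=\operatorname{ord}(dg)-\tfrac12\operatorname{ord}(1-g^4).$$
This equals $m/2-1$ where $g^4=1$. It equals $m-1$ everywhere else, including the poles. Thus $-\tfrac12\le\nu(g)\le m-1$.

By (13), $\operatorname{ord}r=\nu(x)-\nu(\theta)$. Since this is an integer, it is at least $-(m_\theta-1)$, where $m_\theta$ is the local multiplicity of $\theta$. The Riemann–Hurwitz formula gives $\sum(m_\theta-1)=2N-2$. Hence $r$ has at most $2N-2$ poles, counted with multiplicity.

On the other hand, differentiating (14) shows that $r-n$ vanishes to order at least $2m$ at a zero of $\theta$ of multiplicity $m$. So $r-n$ has at least $2N$ zeros. A nonzero rational function has equally many zeros and poles, and therefore $r=n$.

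Near a zero of $\theta$, the identity $r=n$ reads
$$(1-x^4)^{-1/2}dx=n(1-\theta^4)^{-1/2}d\theta,$$
with both square roots close to $1$. Integrating gives
$$(\theta,x,y)=\bigl(\operatorname{sl}u,\ \operatorname{sl}(nu),\ \operatorname{sl}'(nu)/\operatorname{sl}'u\bigr), \tag{15}$$
where $u$ ranges over a neighbourhood of $0$.

Let $\Gamma$ be the image of the sphere under $(\theta,x,y)$. It is a closed algebraic curve in the product of three Riemann spheres. The right side of (15) defines a holomorphic map from $\mathbb C$ to this product. It sends an open set into $\Gamma$, so by the identity theorem it sends all of $\mathbb C$ into $\Gamma$.

By (14), the only point of $\Gamma$ with first coordinate $0$ is $(0,0,1)$. Take $u=\varpi$. The second coordinate gives $\operatorname{sl}(n\varpi)=0$, so $n$ is an integer. The third gives $(-1)^{n-1}=1$, so $n$ is odd.

Expressibility follows from Proposition 8, with (E4) and (E6) imposed on $\theta$ and with $n-1$ required to be constant. □

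## 5 Application to Compatibility and Marginalisation

Throughout this section, $\mathcal C$ is any class of regular series that contains all Gaussian autoregressions. We use the theorem of Davis, Putnam, Robinson and Matiyasevich that no algorithm decides whether a polynomial with integer coefficients, in several variables, has an integer zero (Matiyasevich, 1993).

THEOREM 1 (compatibility). No algorithm decides, given a finite set $V$ and directed graphs on its pairs and triples, whether these are the Granger causality graphs of the corresponding subprocesses of a series in $\mathcal C$.

*Proof.* Given $F\in\mathbb Z[m_1,\dots,m_l]$, consider the conditions
$$F(m_1,\dots,m_l)=0,\qquad 2m_j+1\text{ is an odd integer}\quad(j=1,\dots,l),$$
with unknowns $m_j\in W_+$. By Propositions 8 and 9 they can be converted effectively into an elementary system. A solution of this system in $W_+$ gives an integer zero of $F$, and an integer zero gives a solution in $R_+$.

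Let $\mathcal L_F$ be the list provided by Proposition 7. If a series in $\mathcal C$ satisfies it, then $F$ has an integer zero. If $F$ has an integer zero, then a Gaussian autoregression satisfies it.

Only finitely many families on the components of $\mathcal L_F$ agree with $\mathcal L_F$, and they can be enumerated. The polynomial has an integer zero exactly when one of them is compatible in $\mathcal C$. An algorithm for compatibility would therefore solve Hilbert's tenth problem. □

By Proposition 3, the size three in Theorem 1 cannot be lowered.

Theorem 1 uses present as well as missing arrows. A collapsibility result, by contrast, deduces one missing edge from other missing edges. In the graphs of Dahlhaus & Eichler (2003), which also have undirected edges for contemporaneous correlation, deductions of this form are undecidable too.

Define a *rule* to consist of finitely many premises and one conclusion. Each premise has the form $a\nrightarrow b\ [S]$ with $|S|\le3$, or the form $a\nsim b$. The conclusion has the form $a\nrightarrow b\ [a,b]$.

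THEOREM 2 (marginalisation). No algorithm decides whether a given rule holds for all series in $\mathcal C$.

*Proof.* Consider a standardised series with $f_{ba}\in W_+$. Then $X_a(t)$ is orthogonal to the past of the pair, so it is its own prediction error. Its covariance with the prediction error of $X_b(t)$ is $f_{ba}(0)$. Hence property (D) is equivalent to the premises $b\nrightarrow a\ [a,b]$ and $a\nsim b$. Adding $a\nrightarrow b\ [a,b]$ gives property (Z).

Rebuild $\mathcal L_F$ using these premises for (D) and (Z). Wherever (N) was required, including within (M), require only constancy. Omit the nonconstancy requirements in the links and in (E6). What remains consists of admissible premises. The omitted requirements say precisely that certain cross-spectra
$$f_{c_1a_1},\ \dots,\ f_{c_Ja_J} \tag{16}$$
are nonzero, and the premises place all of these in $W_+$. As before, a standardised series that satisfies the premises and has all of (16) nonzero yields an integer zero of $F$. An integer zero yields such a series with rational, arbitrarily small cross-spectra.

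We now combine (16) into a single product. By Proposition 4b), an equation $f_{ba}=f_{bc}f_{ca}$, together with $f_{ca}\in W_+$ and property (D) for $f_{ba}$ and $f_{bc}$, is equivalent to a set of admissible premises. For each $j$ add components $b_j,d_j$, and impose in this way
$$f_{b_ja_j}=f_{b_jc_j}f_{c_ja_j},\qquad f_{b_jd_j}=f_{b_ja_j}f_{a_jd_j}.$$
Write $v_1,\dots,v_{2J}$ for the distinct components $b_1,d_1,\dots,b_J,d_J$. Add one more component $o$, and impose
$$f_{ov_{i+1}}=f_{ov_i}f_{v_iv_{i+1}}\qquad(1\le i<2J).$$
Then $f_{ov_{2J}}$ has property (D) and has every function in (16) as a factor. Take $v_{2J}\nrightarrow o\ [v_{2J},o]$ as the conclusion. By (3), it holds exactly when $f_{ov_{2J}}=0$.

If a series in $\mathcal C$ violates this rule, then after standardisation all of (16) are nonzero, and $F$ has an integer zero.

Conversely, given an integer zero, use the realisation from Proposition 7. Give the free new cross-spectra $f_{b_jc_j}$, $f_{a_jd_j}$, $f_{d_jb_{j+1}}$ and $f_{ov_1}$ the value $\varepsilon z$. Define the products by the displayed equations, and set the remaining new cross-spectra to zero. For small $\varepsilon$ the matrix is positive definite, the premises hold and $f_{ov_{2J}}\ne0$. Proposition 3 gives a Gaussian autoregression that violates the rule.

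Thus the rule holds in $\mathcal C$ exactly when $F$ has no integer zero. □

One might still hope to generate all valid deductions from an infinite scheme of axioms or graphical criteria. This is impossible as well.

COROLLARY 1 (no complete calculus). Neither the families incompatible in $\mathcal C$ nor the rules valid in $\mathcal C$ form a recursively enumerable set. Hence no sound system with mechanically checkable proofs derives all members of either set.

*Proof.* By the two reductions, an enumeration of either set would give an enumeration of the polynomials without integer zeros. The polynomials with integer zeros can also be enumerated, so Hilbert's tenth problem would be decidable. □

COROLLARY 2 (autoregressive order). Let $p(k)$ be the least integer such that every family on $k$ components realised by a Gaussian autoregression is realised by one of order at most $p(k)$. No computable function bounds $p(k)$ from above.

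*Proof.* The number $p(k)$ is finite because there are finitely many families. By Theorem 1, it suffices to show that realisability with order at most $p$ is decidable when $p$ is given.

Every subprocess of such an autoregression has a state-space representation of dimension $kp$. Its steady-state Kalman filter shows that the entries of $\Pi^S$ are ratios of polynomials of degree at most $kp$ (Hannan & Deistler, 1988). Treat the coefficients of these polynomials and the parameters of the autoregression as real unknowns. Stability, positive definiteness, the defining properties of each $\Pi^S$ and the prescribed pattern of zeros are then first-order conditions over the real field. Their solvability is decidable by Tarski's theorem (Basu et al., 2006). □

## 6 Conclusion

For regular series, the constraints linking the partial correlation graphs of subprocesses can in principle all be computed. When only past effects are eliminated, this is no longer so. Granger causality graphs on pairs and triples of Gaussian autoregressive components can express every Diophantine equation. Any effective system of sound conditions for combining such graphs must therefore be incomplete.

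For model selection, this means that the results of tests in overlapping subprocesses cannot always be checked for mutual consistency unless the model class is restricted. A known bound on the autoregressive order is one sufficient restriction. Corollary 2 shows that it has real content, since every computable choice of the order as a function of the dimension excludes some compatible families.

These are worst-case results, with an unbounded number of components. The constructions use exact relations among cross-spectra, and they say nothing against methods that assume faithfulness to a single graph. Theorem 1 uses present arrows and Theorem 2 uses contemporaneous premises; we make no claim about rules whose premises are missing arrows alone. Proposition 1 concerns the class of all regular series and does not settle the undirected problem within finite-order autoregressions.
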